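# Polynomial feedbacks for integrator chains with bounded input: a parity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual homogeneous relays $u=-\mathrm{sign}\,\omega(x)$ for a chain of $n$ integrators are built from signed powers of the state. We ask whether $\omega$ can be a polynomial, homogeneous for the weights $(n,\dots,1)$. We prove that such a stabilizing relay exists if and only if $n$ is odd. In that case its settling time can be made at most $1+\varepsilon$ times the minimum time, from every initial state. The same dichotomy holds for the chain with a saturation that takes values in $[-1,1]$ and has limits $\pm1$. Under matched disturbances whose integral oscillates by at most $N$, the best possible ultimate bound on the state has order $N^n$ for large $N$, and a static polynomial feedback attains this order if and only if $n$ is odd. The results for odd $n$ are existence results, with no bound on the degree.

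## 1. Introduction

This paper concerns the algebraic form of the feedbacks that control the $n$-th integrator
$$\dot x=J_nx+e_nu,\qquad x\in\mathbb R^n,\quad |u|\le1,\tag{1}$$
that is, $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=u$. We close the loop either with a relay,
$$\dot x\in J_nx-e_n\,\mathrm{sign}\,\omega(x),\tag{2}$$
or through a saturation $\sigma$ and in the presence of disturbances,
$$\dot x=J_nx+e_n\sigma(k(x)+d)+E+d_ne_n.\tag{3}$$
Here $d$ is an internal disturbance, $E=(d_1,\dots,d_{n-1},0)^T$ is a mismatched external disturbance and $d_n$ is a matched one.

For $n\ge3$, no linear $k$ is globally stabilizing [9, 16]. Saberi, Hou and Stoorvogel [15] obtained finite $L_p$-gain with respect to $d$ from the implicitly scheduled feedbacks of Megretski [14]. Wang, Saberi, Stoorvogel and Grip [19] showed that low-gain feedbacks keep the state bounded when $E$ is bounded and $d_n$ has a bounded integral. Looking for formulas that are easier to evaluate, Chitour, Harmouche and Laghrouche [5] built $L_p$-stabilizing feedbacks from the homogeneous switching function of Hong [11]. Their feedback for (3) uses the integral of $d_n$.

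Hong's function is a nested expression in signed powers $|\cdot|^\alpha\mathrm{sign}(\cdot)$. Non-polynomial expressions of this kind occur throughout homogeneous design [4, 13], including the sums of signed powers of Ding, Levant and Li [7]. Recent homogeneous stabilizers are defined through optimal control [20], and the sum-of-squares designs of [17] retain an implicitly defined parameter. The time-optimal switching surface is made of algebraic pieces, selected by inequalities [18], and the nearly optimal continuous feedbacks of [1] are constructed from an optimal synthesis.

It is thus natural to ask whether the design of [5] could start from a genuine polynomial. For $n\ge2$ we know of no earlier example of a homogeneous polynomial that stabilizes (2), and of no earlier obstruction.

We show that the answer depends only on the parity of $n$.

- For even $n$, no homogeneous polynomial stabilizes (2). For odd $n$, such polynomials come within any factor $1+\varepsilon$ of the minimum time (Theorem 1).
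- For odd $n$, some stabilizing polynomial $k$ gives (3) an ultimate bound of optimal order for large matched disturbances, without measuring them (Theorem 2).
- For even $n$, no polynomial reaches that order, whether homogeneous or not (Theorem 3), although a locally Lipschitz feedback does.

The reason is that a homogeneous polynomial is also homogeneous under negative dilations, and these reverse time in (1). For even $n$ this symmetry prevents stability. For odd $n$ it forces a single switching pattern to control two systems with opposite drifts. This is a simultaneous stabilization problem, a subject studied in another setting in [10]. We solve it with thin oblique stripes, whose average effect depends on the direction in which they are crossed.

Several auxiliary ideas are borrowed. Implicit Lyapunov functions go back to Korobov [12] and are used in [14]. Time sharing is the classical chattering approximation of relaxed controls. Lemma 2 is a version of the known robustness of homogeneous systems [2, 3, 13]. The last step of Section 5 adapts the compactness argument that produces invariant control sets [6].

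## 2. Notations and main definitions

Write $J=J_n$, $r_i=n+1-i$ and $D=\mathrm{diag}(r_i)$. For real $\lambda\neq0$, set
$$\delta_\lambda=\mathrm{diag}(\lambda^{r_i}),\qquad R=\delta_{-1},\qquad \|x\|_h=\max_i|x_i|^{1/r_i}.$$
A function $\omega$ is *homogeneous of degree $m$* if $\omega(\delta_\lambda x)=\lambda^m\omega(x)$ for $\lambda>0$. For a polynomial this identity extends to $\lambda<0$, so that
$$\omega(Rx)=(-1)^m\omega(x).\tag{4}$$
As in [5], $\mathrm{sign}(0)=[-1,1]$. Global asymptotic stability (GAS) of (2) refers to all its solutions. These include the Filippov solutions, and they extend to all positive times [8].

A *trajectory* is a solution of (1) for some measurable control. The minimum time needed to steer $x$ to the origin is denoted $T_*(x)$. We use three elementary facts.

- **(F1)** If $x(t)$ is a trajectory with control $u(t)$ and $\lambda\ne0$, then $\delta_{1/\lambda}x(\lambda t)$ is a trajectory with control $u(\lambda t)$.
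- **(F2)** On a compact interval, the trajectories starting in a compact set form a compact set for uniform convergence. Uniform convergence of trajectories implies weak-$*$ convergence of their controls.
- **(F3)** An absolutely continuous function has zero derivative almost everywhere (a.e.) on each of its level sets. In particular, a trajectory that avoids the origin has $x_1\neq0$ a.e.

**Definition 1.** A *saturation* is a locally Lipschitz function $\sigma:\mathbb R\to[-1,1]$ with limits $\pm1$ at $\pm\infty$, such that $t\sigma(t)\ge a_\sigma\min(t^2,|t|)$ for all $t$ and some $a_\sigma\in(0,1]$.

After normalization, this covers every nondecreasing $S$-function of [5].

**Definition 2.** Let $V$ be positive definite, homogeneous of degree one and $C^1$ away from the origin. Put $a=\nabla V\cdot Jx$ and $b=\partial V/\partial x_n$. We call $V$ a *gauge of rate $\gamma>0$* if $\{V\le1\}$ is convex and $a-|b|<-\gamma$ on $\mathbb R^n\setminus\{0\}$.

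The functions $a$ and $b$ are homogeneous of degree zero, and $\dot V=a+bu$ along trajectories. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $n\ge1$.*

*(i) For every $\varepsilon>0$ there is a gauge $V\le T_*$ of rate $1/(1+\varepsilon)$.*

*(ii) For every saturation $\sigma$ there are a gauge $V$ of some rate $\gamma$, a positive definite matrix $P$ and a locally Lipschitz $k_0:\mathbb R^n\to[-1,1]$ with the following properties. The set $\{V\le1\}$ is a sublevel set of $x^TPx$, on which $k_0$ is linear and*
$$2x^TP\big(Jx+e_n\sigma(k_0(x))\big)\le-x^TPx.$$
*On $\{V\ge1\}$, the function $k_0$ is constant along orbits of positive dilations, has the sign of $-b$, and satisfies $a+b\,\sigma(\mu k_0)<-\gamma$ for all $\mu\ge1$.*

Given a gauge of rate $\gamma$, we set
$$\Lambda=\max(|a|+|b|),\qquad \tau=\frac1{2\Lambda},\qquad \theta=1-\gamma\tau\in(0,1).$$
Let $\mathcal X$ be the compact space of trajectories on $[0,\tau]$ with $V(x(0))=1$. Along them, $\frac12\le V\le\frac32$. For a continuous homogeneous $\omega$, let $\mathcal X_\omega\subset\mathcal X$ be the set of solutions of (2). We call $\omega$ *contracting* if $V(x(\tau))<\theta$ for all $x\in\mathcal X_\omega$.

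## 3. Solution to the polynomial relay problem

**Theorem 1.**

*(i) If $n$ is even, no homogeneous polynomial $\omega$ makes (2) GAS, even if only Filippov solutions are considered.*

*(ii) If $n$ is odd and $\varepsilon>0$, there is a homogeneous polynomial $\omega$ such that (2) is GAS and every solution satisfies $x(t)=0$ for $t\ge(1+\varepsilon)T_*(x(0))$.*

Item (ii) rests on the following proposition, which is used again in Section 4.

**Proposition 1.** *Let $n\ge3$ be odd and let $V$ be a gauge of rate $\gamma$. There exist $\gamma'>\gamma$, an open dilation-invariant set $\mathcal C$ containing $\pm e_1$, and homogeneous polynomials $\omega_j$, $j\ge1$, such that:*

*(a) $x_1b>0$ and $x_1\omega_j>0$ on $\mathcal C$;*

*(b) if solutions $x^j$ of (2) with $\omega=\omega_j$ converge along a subsequence, uniformly on a compact interval, to a trajectory avoiding the origin, then $\dot V\le-\gamma'$ a.e. along the limit.*

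**Proof of Proposition 1.** Where $x_1\ne0$, let $\rho=x_1^{1/n}$ be the real root and put
$$s=\mathrm{sign}\,x_1,\qquad v=su,\qquad z_i=x_i/\rho^{r_i}\quad(2\le i\le n).$$
The pair $(s,z)$, with $z\in Z:=\mathbb R^{n-1}$, determines $x$ up to a positive dilation. Along trajectories, $\dot\rho=z_2/n$ and
$$|\rho|\,\dot z=s\,h(z)+v\,e.\tag{5}$$
Here $e$ is the last basis vector of $Z$, and
$$h_i=z_{i+1}-\frac{r_i}nz_2z_i\quad(2\le i<n),\qquad h_n=-\frac1nz_2z_n.$$
Our polynomials will prescribe $v$ as a function of $z$ alone, so they must handle both signs in (5) at once.

The vectors $h(z)$ and $e$ are independent outside the closed set $\Gamma=\{h_2=\dots=h_{n-1}=0\}$, which is a graph over the $z_2$-axis. Along any trajectory,
$$z\in\Gamma\ \text{ and }\ \dot z=0\quad\text{at almost every time at which }h_2(z)=0.\tag{6}$$
Indeed, where $h_2=\dots=h_i=0$ with $i<n$, one has $\dot z_2=\dots=\dot z_i=0$. By (F3), $0=\frac d{dt}h_i=\dot z_{i+1}$ a.e. on that set of times, and (6) follows by induction on $i$.

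*Step 1: the target trajectories.* For small $\eta_0>0$, the control $u=-b/(|b|+\eta_0)$ gives $\dot V<-\gamma'$ for some $\gamma'>\gamma$. Write this control as $v=\kappa_s(z)$, with continuous $\kappa_{\pm1}:Z\to(-1,1)$.

Let $\xi(t)=(t^{r_i}/r_i!)_{1\le i\le n}$, and fix $s$. For $\nu\ne0$, the curve $s\nu\,\xi(t)$, $\nu t>0$, solves $\dot x=Jx+e_nu$ with $\mathrm{sign}\,x_1=s$ and $v=\nu$. Along it, $z$ has a constant value $z^s(\nu)\in\Gamma$, whose $z_2$-coordinate is $n(s\nu/n!)^{1/n}$. With $z^s(0)=0$, this parameterizes $\Gamma$ continuously.

At $z^s(\nu)$, the only value of $v$ for which $\dot z=0$ is $\nu$. For that value, $\dot V$ equals
$$g_s(\nu)=\mathrm{sign}(\nu)\,V\big(s\nu\,\xi(\mathrm{sign}\,\nu)\big),\qquad g_s(0)=0.$$
The sublevel sets of $V$ are convex and contain $0$, so $g_s$ is nondecreasing. It follows that
$$\nu\le\kappa_s(z^s(\nu))\ \Longrightarrow\ g_s(\nu)<-\gamma'.\tag{7}$$
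Indeed, since $\kappa_s<1$, there is then $\nu'\in[\nu,1)$ with $\nu'=\kappa_s(z^s(\nu'))$, and $g_s(\nu)\le g_s(\nu')<-\gamma'$.

Taking $\nu=0$ in (7) shows that $\kappa_s(0)<0$. Hence $sb>0$, for both values of $s$, when $z$ lies in a small closed ball $Z_0$ centered at $0$. Put
$$\mathcal C=\{x_1\ne0,\ z\in\mathrm{int}\,Z_0\},\qquad \Gamma_0=\Gamma\cup Z_0.$$
Let $\mathcal Y\subset\mathcal X$ be the set of trajectories such that, a.e.,
$$v\le\kappa_s(z),\quad\text{with equality when }z\notin\Gamma_0.$$
Every element of $\mathcal Y$ satisfies $\dot V\le-\gamma'$ a.e. Outside $\Gamma_0$ this follows from the choice of $\kappa_s$, on $Z_0$ from $sb>0$, and on $\Gamma$ from (6) and (7).

Call a subset of $\mathcal X$ *realizable* if every open set containing it also contains $\mathcal X_\omega$ for some homogeneous polynomial $\omega$ with $x_1\omega>0$ on $\mathcal C$. We will show that $\mathcal Y$ is realizable by repeated use of the following rule.

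> **(L)** If the sets $\mathcal A_j$ are realizable, and all cluster points of all sequences $x^j\in\mathcal A_j$ lie in $\mathcal A$, then $\mathcal A$ is realizable.

The rule holds because, by compactness, an open set containing $\mathcal A$ contains some $\mathcal A_j$.

*Step 2: open patterns.* Let $O_+,O_-$ be disjoint open subsets of $Z$ with $Z_0\subset O_-$. We claim that the trajectories with $v=\pm1$ a.e. while $z\in O_\pm$ form a realizable set.

Take compact sets $K_\pm\subset O_\pm$ with $Z_0\subset K_-$. Since $n$ is odd, $z\mapsto(z_2^n,\dots,z_n^n)$ is a homeomorphism. By the Weierstrass theorem, some polynomial $\pi(z_2^n,\dots,z_n^n)$ is negative on $K_+$ and positive on $K_-$. For a large odd integer $l$,
$$\omega(x)=x_1^l\,\pi\big(x_2^n/x_1^{r_2},\dots,x_n^n/x_1^{r_n}\big)$$
is a homogeneous polynomial, and its relay gives $v=\pm1$ on $K_\pm$. The claim follows from (L) when $K_\pm$ exhaust $O_\pm$.

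*Step 3: stripes.* Fix $z^0\notin\Gamma$ and $\eta>0$. There are $w,\beta\in(-1,1)$ such that
$$\operatorname{artanh}\kappa_s(z^0)=\operatorname{artanh}w-s\operatorname{artanh}\beta\qquad\text{for }s=\pm1.$$
Choose a linear form $\phi$ on $Z$ with $\phi(h(z^0))=1$ and $\phi(e)=\beta$, and put $A(z)=\phi(h(z))$. By the addition formula for $\tanh$, there is an open neighborhood $U$ of $z^0$ on which
$$A>|\beta|,\qquad\left|\frac{Aw-s\beta}{A-s\beta w}-\kappa_s\right|\le\eta\quad(s=\pm1).\tag{8}$$
Let $f$ be the $1$-periodic function equal to $1$ on $(0,\frac{1+w}2)$ and to $-1$ on $(\frac{1+w}2,1)$. Its mean is $w$, so $f-w$ has a bounded primitive $F$. Let $S^L_\pm\subset Z$ be the open stripes on which $f(L\phi(z))=\pm1$.

Consider trajectories $x^L$ with $v^L=\pm1$ a.e. while $z^L\in S_\pm^L$. Suppose that, as $L\to\infty$, they converge to $x$ on a compact interval where $x_1\neq0$ and $z\in U$. For large $L$, the derivative of $\phi(z^L)$ is nonzero a.e., by (5) and (8). By (F3), $v^L=f(L\phi(z^L))$ a.e. Using $(v^L)^2=1$, we get
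$$\frac d{dt}\,\frac{F(L\phi(z^L))}L=\frac{(v^L-w)\big(sA(z^L)+\beta v^L\big)}{|\rho^L|}=\frac{sA(z^L)(v^L-w)+\beta(1-wv^L)}{|\rho^L|}.$$
The left side tends to zero in the sense of distributions, and the right side is affine in $v^L$. The limit therefore satisfies $sA(v-w)+\beta(1-wv)=0$, that is,
$$v=\frac{Aw-s\beta}{A-s\beta w}.$$
By (8), $|v-\kappa_s(z)|\le\eta$ a.e. The same stripes thus serve both values of $s$.

*Step 4: time sharing.* Fix $\eta>0$ and a continuous $\chi_0:Z\to[0,1]$ such that $1-\chi_0$ has compact support in $Z\setminus\Gamma_0$. We claim that the trajectories satisfying
$$\big|v+\chi_0(z)-(1-\chi_0(z))\kappa_s(z)\big|\le\eta\quad\text{a.e.}\tag{9}$$
form a realizable set.

Cover the support of $1-\chi_0$ by sets $U_1,\dots,U_q$ from Step 3, with stripes $S^L_{i,\pm}$. Write $1-\chi_0=\chi_1+\dots+\chi_q$, where each $\chi_i\ge0$ is continuous and supported in $U_i$. Put $\bar\chi_{-1}=0$ and $\bar\chi_i=\chi_0+\dots+\chi_i$. For $M\ge1$, define
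$$G_i^M=\{z:\ \bar\chi_{i-1}(z)<\mathrm{frac}(Mz_2)<\bar\chi_i(z)\},\qquad0\le i\le q,$$
where $\mathrm{frac}$ is the fractional part. Enlarge $G^M_0$ by adding the interior $W$ of $\{\chi_0=1\}$, which contains $\Gamma_0$. These sets are open and disjoint, and $G_i^M\subset U_i$ for $i\ge1$.

Apply Step 2 to
$$O_+=\bigcup_{i\ge1}(G_i^M\cap S^L_{i,+}),\qquad O_-=G_0^M\cup\bigcup_{i\ge1}(G_i^M\cap S^L_{i,-}),$$
and let $L\to\infty$. By Step 3 and (L), the following set $\mathcal A_M$ is realizable: the trajectories with $v=-1$ a.e. in $G_0^M$ and $|v-\kappa_s|\le\eta$ a.e. in each $G_i^M$, $i\ge1$.

Now let $x^M\in\mathcal A_M$ converge to $x$ along a subsequence. Consider a compact interval on which $x_1\ne0$ and $h_2(z)\ne0$. Since $n\ge3$, the derivative $\dot z_2=h_2(z)/\rho$ does not involve the control. Hence $z_2^M\to z_2$ in $C^1$ on this interval, with derivatives bounded away from zero.

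Taking $z_2^M$ as the integration variable, we see that the indicator of $\{t:z^M(t)\in G_i^M\}$ converges weakly-$*$ to $\chi_i(z(t))$. These limits sum to one, so the time spent outside the sets $G_i^M$ tends to zero. This gives (9) on the interval.

At almost every remaining time, $z\in\Gamma\subset W$ by (F3) and (6). There $v=-1$ and $\chi_0=1$, so (9) holds again. The claim follows from (L).

*Step 5: conclusion.* Let $\eta\to0$, and let $\chi_0$ vanish on compact sets exhausting $Z\setminus\Gamma_0$. Inequality (9) implies $v\le\kappa_s(z)+\eta$, and also $|v-\kappa_s(z)|\le\eta$ where $\chi_0=0$. All cluster points therefore lie in $\mathcal Y$, which is realizable by (L).

Choose $\omega_j$ as in the definition of realizability, with $\mathcal X_{\omega_j}$ within distance $1/j$ of $\mathcal Y$. Then (a) holds. The inequality $\dot V\le-\gamma'$ passes to uniform limits, so (b) holds for elements of $\mathcal X$. The general case follows by restarting the solutions at an arbitrary time, extending them forward and rescaling them by (F1). ∎

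**Proof of Theorem 1.** (i) Since $n$ is even, $Re_1=e_1$. If $\omega\equiv0$, then $e_1$ is an equilibrium. Otherwise, let $m$ be the degree of $\omega$.

If $m$ is odd, (4) shows that $\omega$ takes both signs in every neighborhood of $e_1$. As $Je_1=0$, the constant $e_1$ is a Filippov solution, and the origin is not globally attractive.

If $m$ is even, (4) and (F1) show that $Rx(T-t)$ is a Filippov solution whenever $x(t)$ is one. A solution from $e_1$ that tends to the origin then gives solutions that start arbitrarily close to the origin and reach $e_1$. Thus global attractivity excludes stability.

(ii) For $n=1$, take $\omega=x_1$. For $n\ge3$, apply Proposition 1 to the gauge of Lemma 1(i). Since $\gamma'>\gamma$, compactness shows that $\omega=\omega_j$ is contracting for large $j$.

For a solution with $x(0)\ne0$, put $t_0=0$ and $t_{i+1}=t_i+\tau V(x(t_i))$. By (F1), $V(x(t_i))\le\theta^iV(x(0))$, and $V\le\frac32V(x(t_i))$ on $[t_i,t_{i+1}]$. The solution therefore reaches the origin no later than
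$$\frac{\tau V(x(0))}{1-\theta}=\frac{V(x(0))}\gamma\le(1+\varepsilon)T_*(x(0)),$$
and $V\le\frac32V(x(0))$ until then. Applied at times just after a supposed departure from the origin, this last bound shows that no solution leaves the origin. It also gives stability. ∎

**Remark 1.** By Taylor's formula at the origin, a homogeneous function of class $C^\infty$ on $\mathbb R^n$ is a polynomial. Theorem 1 therefore also decides when a smooth homogeneous stabilizing switching function exists.

**Remark 2.** One cannot take $\varepsilon=0$ when $n\ge3$. The unique optimal trajectory from a suitable point switches at $\xi(-1)$, so $\omega$ would vanish there. By (4), $\omega$ would vanish along $\xi(t)$, $t\ge0$, and this curve would be a solution of (2) leaving the origin.

## 4. Polynomial stabilization of odd chains under saturation and disturbances

Following [5, 19], let $\Omega_\infty$ be the space of locally integrable functions on $\mathbb R_+$ with a bounded primitive, and put
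$$N(d_n)=\lim_{t\to\infty}\ \sup_{t_2\ge t_1\ge t}\Big|\int_{t_1}^{t_2}d_n\Big|.$$
For $d,d_1,\dots,d_{n-1}\in L_\infty(\mathbb R_+)$ and $d_n\in\Omega_\infty$, set
$$\Delta=1+\|d\|_\infty^{1/n}+N(d_n)+\sum_{i=1}^{n-1}\|d_i\|_\infty^{1/(n-i)}.$$

**Theorem 2.** *Let $n$ be odd and let $\sigma$ be a saturation. There are a polynomial $k$ and a constant $C$ with the following properties. Without disturbances, (3) is GAS and locally exponentially stable. For all disturbances as above, every solution of (3) satisfies*
$$\limsup_{t\to\infty}\|x(t)\|_h\le C\Delta.\tag{10}$$

The estimate will follow from the next lemma, proved in the Appendix.

**Lemma 2.** *Let $n\ge1$, and let $\omega$ be continuous, homogeneous of degree $m\ge n$ and contracting for some gauge. If $k$ is continuous and $\lambda^{-m}k(\delta_\lambda x)\to-\omega(x)$ locally uniformly as $\lambda\to\infty$, then (10) holds for some $C$.*

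**Proof of Theorem 2.** For $n=1$, take $k=-x_1$ and apply Lemma 2. Let $n\ge3$. Take $V,P,k_0$ from Lemma 1(ii) and apply Proposition 1.

After decreasing $\gamma'>\gamma$ and shrinking $\mathcal C$, there is $c\in(0,1)$ such that
$$a+b\,\sigma(k_0)\le-\gamma'\ \text{ on }\{V\ge1\},\qquad sk_0\le-c\ \text{ on }\mathcal C\cap\{V\ge1\},$$
where $s=\mathrm{sign}\,x_1$. We first join $k_0$ to a polynomial relay, and then approximate the result by one polynomial.

*Step 1: a corrugated interface.* Put $\psi_M(x)=V(x)-3-\mathrm{dist}(Mx_1,\mathbb Z)$. Consider the trajectories that satisfy, a.e.,
$$\begin{cases}u=\sigma(k_0(x))&\text{if }\psi_M(x)<0,\\ u\in-\mathrm{sign}\,\omega_j(x)&\text{if }\psi_M(x)>0,\\ su\le-a_\sigma c/2&\text{if }x\in\mathcal C\text{ and }V(x)>1.\end{cases}\tag{11}$$
We claim that, for some $M$ and all large $j$, those with $\lambda:=V(x(0))\in[\frac52,8]$ satisfy
$$V(x(\tau\lambda))<\theta\lambda.\tag{12}$$
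Note that $\frac54\le V\le12$ on $[0,\tau\lambda]$.

Suppose the claim fails. For each $M$, letting $j\to\infty$ along a subsequence gives a trajectory $x^M$ that violates (12) and obeys the last line of (11). By Proposition 1(b), it satisfies $\dot V\le-\gamma'$ a.e. where $\psi_M\ne0$. Where $\psi_M=0$, (F3) gives $M|x_2|\le\Lambda$ a.e.

A cluster point of $(x^M)$ therefore satisfies $\dot V\le-\gamma'$ a.e. where $x_2\ne0$. At almost every time with $x_2=0$, (F3) gives $x_2=\dots=x_n=u=0$, which the last line of (11) forbids. Hence $\dot V\le-\gamma'$ a.e. along the cluster point, contradicting the failure of (12).

Fix such an $M$, and a $j$ so large that $\omega_j$ is also contracting. Write $\psi=\psi_M$ and $\omega=\omega_j$, and let $m$ be the degree of homogeneity of $\omega$.

*Step 2: approximation.* Let $\Phi$ be a positive multiple of $\sum_ix_i^{2\,n!/r_i}$ such that $\Phi\le\frac12$ on $\{V\le12\}$. For integers $q\ge1$, put
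$$f_q=k_0-q\max(\psi,0)\,\omega.$$
This function is linear near the origin, so it is a linear form plus $|x|^2$ times a continuous function. Hence there is a polynomial $p_q$ with $|p_q-f_q|\le\min(1,|x|)/q$ on $\{\Phi\le2\}$. Define
$$k_q=p_q-\Phi^{l_q}\omega.$$
We take the integer $l_q\ge q$ so large that $\Phi^{l_q}\omega$ has larger weighted degree than $n$ and than every monomial of $p_q$, and that
$$\Phi^{l_q}V^m\ge q(|p_q|+q)\quad\text{on }\{\Phi\ge2\}.$$
As $q\to\infty$, the following properties hold.

1. $k_q\to k_0$ uniformly on $\{\psi\le0\}$, and $|k_q-k_0|\le o(1)|x|$ on $\{V\le1\}$.
2. $sk_q\le-c+1/q$ on $\mathcal C\cap\{1\le V\le12\}$, because $s\omega>0$ there.
3. For every $\eta>0$, $\mathrm{sign}(\omega)k_q\to-\infty$ uniformly on $\{\psi\ge\eta,\ |\omega|\ge\eta V^m\}$.

For the third property, the quantity is at most $2-q\eta^2$ where $\Phi\le2$. Where $\Phi\ge2$, it is at most $-q$ once $q\ge1/\eta$.

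For large $q$, every undisturbed solution with feedback $k_q$ and $\lambda=V(x(0))\ge\frac52$ satisfies (12). Otherwise, take a sequence of counterexamples with $q\to\infty$. If $\lambda\le8$ along a subsequence, the three properties give a limit that satisfies (11) and violates (12), which is impossible. If $\lambda>8$, then $\psi\ge\frac12$ on $[0,\tau\lambda]$. After rescaling by (F1), the third property gives a limit in $\mathcal X_\omega$ with $V(x(\tau))\ge\theta$, which is also impossible.

Every undisturbed solution thus enters $\{V\le\frac52\}$. By the first property, for large $q$ we have $\dot V\le-\gamma$ on $\{1\le V\le3\}$, and $\frac d{dt}x^TPx\le-\frac12x^TPx$ on $\{V\le1\}$. This proves the stability assertions for $k=k_q$.

Finally, the leading homogeneous part of $-k_q$ is $\Phi^{l_q}\omega$. It has the sign of $\omega$, so it is contracting, and Lemma 2 gives (10). ∎

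**Remark 3.** When $d=0$ and $E=0$, (10) bounds $\limsup|x_1|$ by a multiple of $(1+N(d_n))^n$. No control with $|u|\le1$ lowers this exponent.

To see this, let the primitive of $d_n$ move back and forth between $0$ and $N$. Each move lasts $N/4$ and is followed by a pause of length $N/4$. During a move, $x_n$ changes by at least $3N/4$, so $|x_n|\ge N/8$ throughout one of the two adjacent pauses. An $(n-1)$-th finite difference of $x_1$ over that pause gives $\max|x_1|\ge c_nN^n$, with $c_n>0$ depending only on $n$. In particular, for $n\ge2$, the term $N(d_n)$ in Theorem 4 of the arXiv version of [5] cannot enter linearly.

**Remark 4.** For every $n$, the locally Lipschitz feedback $\max(1,V)^nk_0$ has all the properties listed in Theorem 2, by Lemmas 1(ii) and 2. The obstruction in the next section is therefore due to the polynomial form of the feedback.

## 5. Even chains in the presence of matched disturbances

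**Theorem 3.** *Let $n$ be even, let $\sigma$ be a saturation and let $k$ be any polynomial. There is no constant $C$ such that, for $d=0$, $E=0$ and every $d_n\in\Omega_\infty$, all solutions of (3) satisfy*
$$\limsup_{t\to\infty}|x_1(t)|\le C\big(1+N(d_n)\big)^n.$$

This does not follow from Theorem 1(i). The lower-order terms of $k$ may be decisive near the zeros of its leading part, and the estimate places no restriction on the duration of transients.

**Proof.** Suppose that $C$ exists. Then $k$ is not constant, since otherwise $x_1$ is a nonconstant polynomial in $t$ for some undisturbed solution. Let $\omega$ be the leading homogeneous part of $k$, of degree $m\ge1$.

Put $H=1+N(d_n)$. On sufficiently late intervals of length $H$, the oscillation of $x_n$ is at most $2H$. On such an interval, the Taylor polynomial of $x_1$ of degree $n-1$ at the left endpoint is bounded by $(C+3)H^n$. Estimating its coefficients gives a constant $C_0$ such that
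$$\limsup_{t\to\infty}\|x(t)\|_h\le C_0\big(1+N(d_n)\big).\tag{13}$$

An *arc* is a Lipschitz curve $x:[0,T]\to\mathbb R^n$, $T>0$, with $\dot x_i=x_{i+1}$ for $i<n$. For $\lambda\ge1$, put
$$y_\lambda[x](t)=x_n(t)-x_n(0)-\int_0^t\sigma(k(\delta_\lambda x)).$$
Then $\delta_\lambda x(t/\lambda)$ solves (3) for the disturbance $d_n$ whose primitive is $\lambda y_\lambda[x](t/\lambda)$.

An arc is *regular* if $\omega(x(t))$ has finitely many zeros. In that case we define $y_\infty[x]$ by the same formula, with integrand $\mathrm{sign}\,\omega(x)$. By dominated convergence, if arcs $x^j$ converge uniformly to a regular arc $x$ and $\lambda_j\to\infty$, then
$$y_{\lambda_j}[x^j]\to y_\infty[x]\quad\text{uniformly}.\tag{14}$$

*Step 1: a bound on transients.* There is $C_1$ such that, for every arc and every $\lambda\ge1$,
$$\|x(T)\|_h\le C_1\big(\lambda^{-1}+\|x(0)\|_h+\sup|y_\lambda[x]|\big).\tag{15}$$
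By scaling, it suffices to treat $\lambda=1$. Put $H'=C_0+1+\|x(0)\|_h$. By controllability and scaling, any two points of $\{\|\cdot\|_h\le H'\}$ are joined in time $H'$ by an arc with $|\dot x_n|\le c'_n$, where $c'_n$ depends only on $n$.

Starting in this ball, repeat the following cycle forever:

1. steer to $x(0)$ by such an arc;
2. follow the given arc;
3. return the primitive of $d_n$ to zero, using $d_n=\pm1$;
4. keep $d_n=0$ until the state is back in the ball, which happens by (13).

The primitive of $d_n$ stays bounded by $(c'_n+1)H'+\sup|y_1[x]|$, and $x(T)$ is visited at arbitrarily late times. Thus (13) gives (15).

*Step 2: robust connections.* Fix $\varepsilon>0$ such that
$$2C_0\varepsilon<1,\qquad C_1(2C_0+1)\varepsilon<1.\tag{16}$$
Write $X\prec Y$ if the following holds for all $(X',Y',\lambda)$ near $(X,Y,\infty)$ with $\lambda$ finite: some arc from $X'$ to $Y'$ has $|y_\lambda|<\varepsilon$ and $y_\lambda(T)=0$. This relation is open and transitive. Moreover,
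$$X\prec Y\ \Rightarrow\ \|Y\|_h\le C_1(\|X\|_h+\varepsilon),\qquad X\prec X\ \Rightarrow\ \|X\|_h\le2C_0\varepsilon.\tag{17}$$
The first implication follows from (15). For the second, repeat the closed arc periodically, apply (13) and let $\lambda\to\infty$.

Call a regular arc *good* if $|y_\infty|<\varepsilon$, $y_\infty(T)=0$, and $\omega$ changes sign along it. We claim that a good arc from $X$ to $Y$ gives $X\prec Y$.

Let $t_0\in(0,T)$ be a time of sign change. Choose a smooth function $\varphi$ equal to one near $t_0$, supported in a compact subinterval of $(0,T)$ that contains no other zero of $\omega(x(t))$. For small $|\alpha|$, define an arc $x^\alpha$ by
$$x_1^\alpha(t)=x_1(t)+\varphi(t)\big(x_1(t+\alpha)-x_1(t)\big).$$
It has the same endpoints and depends continuously on $\alpha$ for uniform convergence. It is regular, and the only change in the sign of $\omega$ along it is that the switch at $t_0$ moves to $t_0-\alpha$. Hence $y_\infty[x^\alpha](T)=\pm2\alpha$, with a fixed sign. Also, $|y_\infty[x^\alpha]|<\varepsilon$ for $|\alpha|\le\alpha_0$, if $\alpha_0>0$ is small.

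Add to $x_1^\alpha$ the Hermite interpolation polynomial that moves the endpoints to $X'$ and $Y'$. Let $(X',Y',\lambda)\to(X,Y,\infty)$. By (14) and compactness, the function $y_\lambda$ of the new arc tends to $y_\infty[x^\alpha]$, uniformly in $t$ and in $|\alpha|\le\alpha_0$. The intermediate value theorem then gives an $\alpha$ with $y_\lambda(T)=0$ and $|y_\lambda|<\varepsilon$. This proves the claim.

*Step 3: $m$ is odd.* Choose $Y$ near $e_1$ with $\omega(Y)\ne0$. Go from $e_1$ to $Y$ and back along two Hermite polynomial arcs, each of duration $\varepsilon/8$. This loop is regular, since $\omega(x(t))$ is a nonzero polynomial on each piece.

Follow it by its reversal $Rx(\varepsilon/4-t)$, which is also a loop at $e_1$ because $n$ is even. By (4), the integrals of $\mathrm{sign}\,\omega$ over the two loops cancel. The total duration is $\varepsilon/2$, and $|x_n|<\varepsilon/2$ if $Y$ is close enough to $e_1$. The resulting arc is good, so $e_1\prec e_1$. This contradicts (16) and (17).

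*Step 4: $m$ is even.* If $x$ is good, so is $\tilde x(t)=Rx(T-t)$, because $y_\infty[\tilde x](t)=-y_\infty[x](T-t)$. Write $X\ll Y$ if both $X\prec Y$ and $RY\prec RX$. This relation is open and transitive, and it holds between the endpoints of every good arc.

We check that every point is the start of a good arc. First perturb the motion with $\dot x_n=0$ on $[0,\varepsilon/4]$ into a polynomial arc that ends where $\omega\ne0$ and has $|y_\infty|<\varepsilon/2$. Then alternate pieces with $\dot x_n=2$ and $\dot x_n=-2$, on which $\dot y_\infty$ lies in $[1,3]$ and $[-3,-1]$ respectively. End each piece at a time when $\omega\ne0$ and $y_\infty$ lies in $(\varepsilon/2,\varepsilon)$, respectively $(-\varepsilon,-\varepsilon/2)$. This is possible because each piece is polynomial and starts where $\omega\neq0$, hence is regular.

After the first of these pieces, each lasts at least $\varepsilon/3$ and contains a zero of $y_\infty$. We obtain a curve on $\mathbb R_+$ with $|y_\infty|<\varepsilon$, which is bounded by (14) and (15). The primitive of $\mathrm{sign}\,\omega$ along it is therefore bounded, so $\omega$ changes sign. Stopping at a later zero of $y_\infty$ gives a good arc.

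Let $\mathcal R=\{Y:e_1\ll Y\}$. This set is nonempty, and it is bounded by (17). For $X\in\overline{\mathcal R}$, choose $Y_X$ with $X\ll Y_X$. The open set $\{X':X'\ll Y_X\}$ contains $X$ and hence meets $\mathcal R$. By transitivity, $Y_X\in\mathcal R$.

Finitely many of these open sets cover $\overline{\mathcal R}$. We thus obtain a finite subset of $\mathcal R$ in which every point has a successor for $\ll$. It contains a cycle, so $Y\ll Y$ for some $Y\in\mathcal R$. Since also $RY\prec e_1$, (17) gives
$$1\le C_1(\|Y\|_h+\varepsilon)\le C_1(2C_0+1)\varepsilon,$$
contradicting (16). ∎

## 6. Appendix

### 6.1 Proof of Lemma 1

Let $K$ be a compact convex neighborhood of the origin with $C^1$ boundary. Suppose that, at every $x\in\partial K$, an outer normal $p$ satisfies
$$p^TDx>0,\qquad p^TJx-|p_n|<-\gamma\,p^TDx.\tag{18}$$
Each nonzero orbit of the positive dilations then crosses $\partial K$ exactly once, and transversally. The relation $\delta_{1/V(x)}x\in\partial K$ defines a function $V$ that is $C^1$ away from the origin, with $\nabla V=p/(p^TDx)$ on $\partial K$. By (18), $V$ is a gauge of rate $\gamma$.

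Put $\zeta(t)=e^{-tJ}e_n$. Then $J\zeta=-\zeta'$ and $D\zeta=(t\zeta)'$.

(i) Let $\varpi$ be the continuous function equal to $1$ on $[0,1]$, affine on $[1,1+\varepsilon/2]$ and zero afterwards. The compact convex set
$$B=\Big\{\int_0^\infty\varpi\,\zeta\,u\,dt:\ |u|\le1\Big\}$$
contains $\{T_*\le1\}$. For a unit vector $p$, the polynomial $p^T\zeta$ is nonzero. The form $p^Tx$ is therefore maximized on $B$ only at $x_p=\int\varpi\,\zeta\,\mathrm{sign}(p^T\zeta)$.

The quantity $I(p)=-\int\varpi'\,|p^T\zeta|$ has a positive minimum on the unit sphere. Integration by parts gives
$$p^TJx_p-|p_n|=-I(p),\qquad p^TDx_p=-\int t\varpi'\,|p^T\zeta|\in\big[I(p),(1+\varepsilon/2)I(p)\big].$$
Let $K$ be the closed Euclidean $\eta$-neighborhood of $B$. Its boundary is $C^1$ and consists of the points $x_p+\eta p$, with normal $p$. For small $\eta>0$, (18) holds with $\gamma=1/(1+\varepsilon)$. Since $K\supset\{T_*\le1\}$, homogeneity gives $V\le T_*$.

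(ii) Let $Q=\int_0^\infty e^{-t}\zeta\zeta^Tdt$. Integration by parts gives
$$JQ+QJ^T=e_ne_n^T-Q,\qquad DQ+QD=\int_0^\infty(1+t)e^{-t}\zeta\zeta^Tdt>0.$$
Put $P=Q^{-1}$ and $\ell(x)=e_n^TPx$. Then $2x^TPJx=\ell^2-x^TPx$, and $x^TPDx>0$ for $x\ne0$.

Let $K$ be a sublevel set of $x^TPx$, with nonempty interior, on which $|\ell|\le a_\sigma$. Put $k_0=-\ell/a_\sigma$ on $K$. Definition 1 gives $\ell\,\sigma(\mu k_0)\le-\ell^2$ for $\mu\ge1$, so that
$$2x^TP\big(Jx+e_n\sigma(\mu k_0)\big)\le-x^TPx\quad\text{on }K.$$
With $p=Px$, this gives (18) for small $\gamma>0$, as well as $a+b\,\sigma(\mu k_0)<-\gamma$ on $\partial K$. It remains to set $k_0(x)=k_0(\delta_{1/V(x)}x)$ outside $K$. ∎

### 6.2 Proof of Lemma 2

For all sufficiently large $t_0$, one has $|\int_{t_0}^td_n|\le\Delta$ for every $t\ge t_0$. For such a $t_0$ and for $\lambda\ge\Delta$, put $\tilde x(t)=\delta_{1/\lambda}x(t_0+\lambda t)$. Then
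$$|\dot{\tilde x}_i-\tilde x_{i+1}|\le(\Delta/\lambda)^{n-i}\quad(i<n),\qquad \tilde x_n(t)=\tilde x_n(0)+\int_0^tu+\tilde y(t),$$
where $|\tilde y|\le\Delta/\lambda$ and
$$u=\sigma\Big(\lambda^m\big[\lambda^{-m}k(\delta_\lambda\tilde x)+\tilde d\,\big]\Big),\qquad|\tilde d|\le(\Delta/\lambda)^n.$$

There is $C_2\ge1$, independent of the solution and of the disturbances, such that $\lambda=V(x(t_0))\ge C_2\Delta$ implies $V(\tilde x(\tau))\le\theta$. Otherwise we obtain counterexamples with $\Delta/\lambda\to0$, and hence $\lambda\to\infty$. The curves $\tilde x-\tilde ye_n$ are bounded and equi-Lipschitz on $[0,\tau]$. A cluster point belongs to $\mathcal X_\omega$ and has $V\ge\theta$ at time $\tau$, which is impossible since $\omega$ is contracting.

For $\lambda=\max(V(x(t_0)),C_2\Delta)$, the displayed relations also give $V(\tilde x)\le C_3$ on $[0,\tau]$, for a fixed $C_3\ge1$. Define $t_{i+1}=t_i+\tau\max(V(x(t_i)),C_2\Delta)$. Then
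$$V(x(t_{i+1}))\le\max\big(\theta V(x(t_i)),\,C_2C_3\Delta\big).$$
Hence $\limsup_{t\to\infty}V(x(t))\le C_2C_3^2\Delta$. Since $V$ and $\|\cdot\|_h$ are comparable, (10) follows. ∎
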